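# Can Two-Layer Networks Be Learned Beyond Gaussian Inputs? Exact Feature Recovery under Unknown Smoothed Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial-time guarantees for recovering the neurons of a wide two-layer network with scalar output assume that the input is Gaussian, or that the derivatives of its density are available. We give a guarantee for an unknown, nonparametric input distribution. The input is $x=z+g$, where $g$ is Gaussian and $z$ is any random vector satisfying a Poincaré inequality, such as the output of a Lipschitz generative model. The teacher is a ReLU network with biases, output weights of both signs and comparable size, and incoherent neurons. Its width may be any polynomial in the dimension. Our algorithm recovers every neuron in polynomial time from polynomially many samples, and returns a student of exactly the teacher's width. When $z$ is an arbitrary subgaussian vector, it runs in quasi-polynomial time. The main step is a contraction: refitting the data with the current features and with polynomials of constant degree halves the error of the features.

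## 1 Introduction

A student network has learned the features of a teacher, in the strongest sense, when its neurons point in the teacher's directions. Zhou and Ge (2024) proved such a result for a procedure with three stages: one gradient step, a convex fit, and gradient descent with weight decay. Their theorem concerns the population loss, needs a student whose width is exponential in the dimension spanned by the teacher, and assumes Gaussian inputs.

The last restriction is shared by most of the literature. Under Gaussian inputs, correlating the label with a Hermite polynomial gives a weighted sum of tensor powers $w_i^{\otimes n}$ of the teacher directions. Tensor algorithms and analyses of gradient descent both start from this identity. For another input law, the Hermite polynomial must be replaced by a derivative of the density (Janzamin et al., 2015), and nonparametric estimates of such derivatives suffer from the curse of dimensionality. This leads to the question:

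*Can the neurons of a wide teacher be recovered in polynomial time when the input distribution is unknown?*

We answer it for a large class of smoothed distributions.

**Theorem 1 (Informal).** *Let $x=z+g\in\mathbb R^d$, where $g$ is Gaussian and $z$ has an unknown law with bounded Poincaré constant. Let the teacher be a two-layer ReLU network with bounded biases, output weights of comparable size, and incoherent neurons, for example polynomially many random ones. Then Algorithm 1 recovers all its parameters to accuracy $\varepsilon$ from noiseless samples in time $\mathrm{poly}(d)\log(1/\varepsilon)$.*

The algorithm never estimates the density. It fits a function $\hat f$ to the data and averages the derivatives of $\hat f$ over the inputs. If $\hat f$ is a polynomial of constant degree, this gives most teacher directions to constant accuracy. We then add neurons in those directions to the fit. The polynomial now only has to represent the *difference* between the teacher and these neurons. We prove that constant degree does so with small relative error, however small the difference is and however large $d$ and the width are. Each round therefore halves the error.

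Only the last stage of our algorithm is gradient descent on the student. The exponent of the polynomial is large, and it depends on the constants in our assumptions.

### 1.1 Related works

**Gaussian inputs.** Zhong et al. (2017) combine a tensor initialization with local gradient descent, and Awasthi et al. (2021) handle biases and more neurons than dimensions. Zhou et al. (2021) and Zhou and Ge (2024) prove local convergence for overparametrized students. Bias-free teachers with positive output weights were recently learned in fully polynomial time, with no condition on the directions (Zheng, 2026; Diakonikolas et al., 2026). With arbitrary signs and directions, correlational algorithms need $d^{\Omega(k)}$ time at width $k$ (Diakonikolas et al., 2020).

**Other input distributions.** Janzamin et al. (2015) assume access to the score functions of the input, and Gao et al. (2019) estimate them nonparametrically. Ge et al. (2019) allow unknown symmetric inputs, but need at least as many outputs as hidden neurons. Polynomial regression applies very generally, including in smoothed models, but its cost is not polynomial in the width and $1/\varepsilon$ (Goel et al., 2017; Chandrasekaran et al., 2024). We know of no earlier polynomial-time guarantee for scalar teachers of polynomial width under an unknown nonparametric input law.

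**Average derivatives.** Reading directions from average derivatives goes back to Härdle and Stoker (1989). Hristache et al. (2001) and Radhakrishnan et al. (2024) alternate between fitting a predictor and extracting a subspace from its gradients. Our loop is of this kind, but it extracts individual neurons.

**Robust tensor decomposition.** Our decoder searches for rank-one matrices in a subspace, as do Fornasier et al. (2021) and Kileel and Pereira (2019). It borrows Gaussian rounding under spectral constraints from Ma et al. (2016) and Schramm and Steurer (2017).

## 2 Preliminary

**Notation.** For a function $h$ of the input, $\|h\|=(\mathbb E\,h(x)^2)^{1/2}$, and $\mathrm{dist}$ is the distance in this norm. $\mathcal P_\ell$ is the space of polynomials of degree at most $\ell$. For an affine function $\lambda$, $|\lambda|$ is the Euclidean norm of its coefficients. We write $\sigma(t)=\max(t,0)$, $\tilde x=(x,1)$, and $\varphi$ for the standard normal density. The symbols $O_*,\Omega_*$ hide constants that depend only on $\kappa\ge1$ and the integer $s\geq1$ below. We take $d\ge2$.

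**Teacher-student setup.** The teacher is
$$f_*(x)=\sum_{i=1}^k a_i\,\sigma(w_i^\top x+b_i)+\lambda_*(x),\qquad \|w_i\|_2=1,$$
with $\lambda_*$ affine. We observe independent pairs $(x,y)$ with $\mathbb E[y\mid x]=f_*(x)$ and $\mathrm{Var}(y\mid x)\le\nu^2\le1$. The learner knows $k,\kappa,s,\nu$.

**Assumption 1.** *$x=z+g$, where $g\sim N(0,I_d)$ is independent of $z$, and one of the following holds.*

- *(P) $\|\mathbb Ez\|_2\le\kappa$, and $\mathrm{Var}\,h(z)\le\kappa\,\mathbb E\|\nabla h(z)\|_2^2$ for all smooth $h$.*
- *(S) $\mathbb E\exp((v^\top z)^2/\kappa)\le2$ for every unit vector $v$.*

The learner sees neither $z$ nor $g$. Any constant level of smoothing reduces to this one by rescaling. After centering, (P) holds for every strongly log-concave law. It also holds for $z=G(\xi)$, where $G$ is any $\sqrt\kappa$-Lipschitz map and $\xi$ is a standard Gaussian of any dimension. Condition (S) only restricts one-dimensional tails.

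**Assumption 2.** *$\sum_{j\ne i}|w_i^\top w_j|^s\le1/2$ for every $i$.*

This holds in the following cases.

- The directions are $k\le d^A$ independent uniform unit vectors. Then $s=\lceil2A\rceil+1$ works with probability tending to one.
- Their Gram matrix has spectrum in $[1/K,K]$. Take $s=2+\lceil K\log 2K\rceil$.
- They are $\Delta$-separated, as in Zhou and Ge (2024). Take $s=\lceil2\Delta^{-2}\log2k\rceil$, which is a constant for teachers of bounded complexity.

Assumption 2 makes the $w_i^{\otimes s}$ linearly independent, so $k\le d^s$.

**Assumption 3.** *$1/\kappa\le|a_i|\le1$, $|b_i|\le\kappa$, and $|\lambda_*|\le\kappa k$.*

The student has $k$ neurons, output signs $o_j\in\{\pm1\}$, and an affine unit:
$$f(x;\theta)=\theta_0^\top\tilde x+\sum_{j=1}^k o_j\,\sigma(\theta_j^\top\tilde x).$$
Replacing $(w_i,b_i)$ by $(-w_i,-b_i)$ only changes the affine part of the teacher. For $C=(c_1,\dots,c_k)$ we therefore put
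$$\mathrm{err}(C)=\min\Big(\sum_i\|c_i\mp w_{\pi(i)}\|_2^2\Big)^{1/2},$$
with the minimum over permutations $\pi$ and signs. We always relabel and flip the teacher neurons so that $c_i$ is matched with $w_i$. Then $|\lambda_*|=O_*(k)$. Let $\theta^*$ represent $f_*$ in this labeling, with $\theta_j^*=|a_j|(w_j,b_j)$ and $o_j=\mathrm{sign}(a_j)$.

**Average derivatives.** For $h$ of polynomial growth, put $H(z)=\mathbb E_g\,h(z+g)$ and
$$T_n(h)=\mathbb E_z\nabla^nH(z).$$
For polynomials this is $\mathbb E\nabla^nh(x)$. For a unit vector $w$ and $n\ge2$,
$$T_n\big(\sigma(w^\top x+b)\big)=\beta_n(w,b)\,w^{\otimes n},\qquad \beta_n(w,b)=\mathbb E\,\varphi^{(n-2)}(w^\top z+b).\tag{1}$$

Fix a sufficiently small absolute constant $\gamma$. Let $m=s\lceil\log_2(1/\gamma)\rceil$, $D=d^m$ and $u_i=w_i^{\otimes m}\in\mathbb R^D$. By Assumption 2,
$$\sum_{j\ne i}|u_i^\top u_j|\le\gamma.\tag{2}$$
Let $\Pi_*$ be the orthogonal projector onto $\mathrm{span}\{u_i\otimes u_i\}$. Reshape $T_n(h)$ as a $D^2\times d^{\,n-2m}$ matrix, and let $M(h)$ be the concatenation of these matrices for $3m\le n\le n_1$. The constant $n_1$ comes from Lemma 10.

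**Algorithm.** We use an accuracy parameter $\zeta$, a degree $\ell$, and the bias grid $\mathcal B=(\zeta/k)\mathbb Z\cap[-\kappa-1,\kappa+1]$. Each step takes fresh samples. Each fit is least squares over a ball of coefficients, as in Fact A.2.

> **Algorithm 1: Learning two-layer networks under an unknown input law**
>
> **Stage 1: feature refinement.** Start from $C=0$ and repeat $\lceil\log_2(\sqrt k/\zeta)\rceil$ times:
>
> 1. Fit $y$ by $\mathcal P_\ell$ and the neurons $\sigma(c_j^\top x+b)$ with $\|c_j\|_2\ge1/2$ and $b\in\mathcal B$. Call the result $\hat f$.
> 2. Estimate $M(\hat f)$, and let $\Pi$ project onto its top $k$ left singular vectors.
> 3. Decode $\Pi$ into new directions $C$ (Lemma 11).
> 4. Make $C$ well spread (Lemma 9).
>
> **Stage 2: weights and biases.** Normalize the $c_j$. Fit $y$ by $\sum_{j,b}\hat a_{jb}\,\sigma(c_j^\top x+b)$ plus an affine function. Set $\hat a_j=\sum_b\hat a_{jb}$ and $\hat b_j=\sum_b b\,\hat a_{jb}/\hat a_j$. Set $o_j=\mathrm{sign}(\hat a_j)$ and $\theta_j=|\hat a_j|(c_j,\hat b_j)$, and refit $\theta_0$.
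>
> **Stage 3: local convergence.** Run SGD on $(f(x;\theta)-y)^2$, projected onto the ball of radius $r_0$ (Lemma 5) around the output of Stage 2.

We count real arithmetic operations, and treat eigenvector computations and convex programs as exact. Inverse-polynomial accuracy is enough for all of them.

## 3 Main results

**Theorem 2 (Main result).** *Suppose Assumptions 1–3 hold, and let $0<\varepsilon<1/2$. There are parameters for Algorithm 1 such that, with probability at least $0.9$, its output satisfies*
$$\|\theta-\theta^*\|_2\le\varepsilon\qquad\text{and}\qquad\|f(\cdot\,;\theta)-f_*\|\le\varepsilon .$$
*Under (P), the number of samples and the running time are at most*
$$d^{O_*(1)}\,(1+\nu^2/\varepsilon^2)\log(1/\varepsilon).$$
*Under (S), the same bound holds with $d^{O_*(\log 2k)}$ in place of $d^{O_*(1)}$.*

For fixed $\kappa$ and $s$, the exponent under (P) does not depend on the width, on $\varepsilon$, or on the particular law of $z$. The teacher may span all of $\mathbb R^d$ and may be chosen with knowledge of that law. There is no rank condition on $\sum_ia_iw_iw_i^\top$.

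Some nondegeneracy of the input is needed. Take any network $\sum_ia_i\sigma(v_i^\top z)$ with Gaussian $z$ and unit vectors $v_i$. Lift its directions to $w_i=(\alpha v_i,\sqrt{1-\alpha^2}\,e_i)\in\mathbb R^{d+k}$, with $\alpha^2=1/(2k)$. These satisfy Assumption 2 with $s=1$, and $(z,0)$ satisfies (P). On this input the lifted network equals $\alpha$ times the original one. So without $g$, our setting would contain the hard instances of Diakonikolas et al. (2020).

## 4 Proof overview

### 4.1 Stage 1

**Lemma 3 (Stage 1).** *There is a degree $\ell=O_*(1)$ under (P), and $\ell=O_*(\log2k)$ under (S), with the following property. For every $\zeta\in(0,1)$, Stage 1 runs in time $(d^\ell/\zeta)^{O_*(1)}$ and, with probability $0.99$, returns $C$ with $\mathrm{err}(C)=O_*(\zeta)$.*

Up to sampling error, one round takes $C$ to a new list $C'$ with
$$\mathrm{err}(C')\lesssim\|\Pi-\Pi_*\|_F\lesssim\|M(\hat f)-M(f_*)\|_F\lesssim\|\hat f-f_*\|\le\delta\cdot\mathrm{err}(C).$$
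The constants in the first three inequalities do not depend on $d$, $k$ or $\ell$. The factor $\delta$ can be made arbitrarily small by raising $\ell$. Section 5 gives the last two inequalities, and Section 6 gives the first two.

### 4.2 Stage 2

Once the directions are known, fitting the teacher is a convex problem. We merge the fitted neurons in each direction into one. This is a version, for biases, of the average neuron of Zhou et al. (2021).

**Lemma 4 (Stage 2).** *Suppose $\mathrm{err}(C)=O_*(\zeta)$, and $k\zeta$ is below a small constant depending on $\kappa,s$. Stage 2 runs in time $(d/\zeta)^{O_*(1)}$. With probability $0.99$, it returns the correct signs $o_j$ and parameters with $\|\theta-\theta^*\|_2=O_*(k^2\zeta)$.*

### 4.3 Stage 3

The student now has one neuron for each teacher neuron, and a standard local argument (compare Zhong et al., 2017) applies.

**Lemma 5 (Stage 3).** *There is $r_0=\Omega_*(k^{-8})$ such that the following holds. If Stage 3 starts within $r_0$ of $\theta^*$, then with a suitable constant step size it reaches $\|\theta-\theta^*\|_2\le\varepsilon$ with probability $0.98$ after $O_*\big(k^4d^2(1+\nu^2/\varepsilon^2)\log(1/\varepsilon)\big)$ steps.*

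## 5 Contraction in Stage 1: the benefit of refitting

Conditionally on $z$ the input is Gaussian, and the tensors $\nabla^jH(z)$ are the Hermite coefficients of $g\mapsto h(z+g)$. Parseval's identity gives
$$\|h\|^2=\sum_{j\ge0}\frac{\mathbb E\|\nabla^jH(z)\|_F^2}{j!}.\tag{3}$$
Let $N_n(h)^2$ be the part of this sum with $j\ge n$. The learner cannot compute $N_n$, because $z$ is hidden. Under (P), however, it is comparable to the error of polynomial regression.

**Lemma 6 (Smoothing).** *We have $\sum_n\|T_n(h)\|_F^2/n!\le\|h\|^2$ and $N_n(h)\le\mathrm{dist}(h,\mathcal P_{n-1})$. Under (P), there is a constant $K_{\kappa,n}$ with $\mathrm{dist}(h,\mathcal P_{n-1})\le K_{\kappa,n}N_n(h)$.*

In the seminorm $N_n$, different neurons interact weakly, whatever the law of $z$.

**Lemma 7 (Near-orthogonality).** *Let $h_i(x)=r_i(v_i^\top x)\lambda_i(x)$, where $v_i$ is a unit vector, $r_i$ has polynomial growth, and $\lambda_i$ is affine. For integers $p\ge1$ and $n\ge p+2$,*
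$$\Big|N_n\Big(\sum_ih_i\Big)^2-\sum_iN_n(h_i)^2\Big|\le10p\,\Big(\max_i\sum_{j\ne i}|v_i^\top v_j|^p\Big)\sum_iN_n(h_i)^2 .$$

Together, the two lemmas say that the approximation errors of $k$ neurons add in squares, up to a polynomial of constant degree. The triangle inequality would lose a factor $\sqrt k$, and the degree would then have to grow with $k$.

We need this for the current directions as well as the teacher's. Call $C$ **well spread** if $\|c_j\|_2\le1$ for all $j$, and $\sum_j(c_j^\top v)^{4m}\le3$ for every unit vector $v$.

**Lemma 8 (Relative approximation).** *For every $\delta>0$ there is $K=K(\delta,\kappa,s)$ with the following property. Let $\ell\ge K$ under (P), or $\ell\ge K\log2k$ under (S). Let $C$ be well spread, and put $I=\{i:\|c_i-w_i\|_2\le1/2\}$. Then*
$$\mathrm{dist}\Big(f_*-\sum_{i\in I}a_i\sigma(c_i^\top x+b_i),\ \mathcal P_\ell\Big)\le\delta\cdot\mathrm{err}(C).$$

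Being close to the teacher does not make $C$ well spread, since all the $c_i$ could err in one common direction. This can be repaired without increasing the error.

**Lemma 9 (Spreading).** *Given unit vectors $C$, one can compute in polynomial time a well spread $C'$ with $\mathrm{err}(C')\le\mathrm{err}(C)$.*

## 6 Structure of (approximate) derivative tensors

### 6.1 Every neuron is visible at a bounded order

For a general input law, any single coefficient $\beta_n$ in (1) may vanish. This is why $M$ stacks several orders.

**Lemma 10 (Signal).** *There is $n_1=O_*(1)$ such that $M(f_*)$ has column space $\mathrm{span}\{u_i\otimes u_i\}$, and its $k$-th singular value is $\Omega_*(1)$.*

### 6.2 From an approximate subspace to neurons

In the first rounds, $\|\Pi-\Pi_*\|_F$ can be a constant fraction of $\sqrt k$. An error of this size can erase many neurons and create many false ones. We need a decoder whose total error stays proportional to it.

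**Lemma 11 (Stable decoding).** *Given a symmetric operator $\Pi$ on $\mathbb R^D\otimes\mathbb R^D$ and $\zeta,\alpha\in(0,1)$, one can compute in time $\mathrm{poly}(D,1/\zeta,\log(1/\alpha))$ unit vectors $C$ such that, with probability $1-\alpha$,*
$$\mathrm{err}(C)=O(\|\Pi-\Pi_*\|_F+\zeta).$$

The decoder projects $\Pi$ onto a convex set containing $\Pi_*$, and then finds the high critical points of the resulting quartic form. The convex constraint forces these points to be nearly orthogonal. Each missing or false neuron then uses up a constant amount of the squared Frobenius error.

## 7 Conclusion

We showed that the exact neurons of a wide two-layer teacher can be recovered in polynomial time without knowing the input distribution. The features are learned over logarithmically many rounds, in which better features give a better fit and a better fit gives better features. It remains open whether gradient descent alone can carry out Stage 1. Other open questions are whether the Gaussian component can be replaced by log-concavity and isotropy, and whether polynomial time is possible under (S) or for output weights of very different sizes.

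## A Useful facts and proof of Theorem 2

**Fact A.1 (Marginals).** There is $K_0=O_*(1)$ with $\mathbb E\exp(|v^\top z|/K_0)\le2$ for all unit $v$. This is immediate under (S). Under (P), it holds because Lipschitz functions have exponential tails (Gromov and Milman, 1983). It has three consequences.

- The density $\mathbb E\,\varphi(t-v^\top z)$ of $v^\top x$ is at most $\min\{1,O_*(e^{-|t|/K_0})\}$.
- By Hölder's inequality, a monomial of degree $j\geq 1$ has $L^4$ norm at most $(O_*(j))^j$.
- An affine function satisfies $\Omega_*(|\lambda|)\le\|\lambda\|\le\|\lambda\|_{L^4}\le O_*(|\lambda|)$. The lower bound uses $\mathrm{Cov}(x)\succeq I$ and $\|\mathbb Ex\|_2=O_*(1)$.

**Fact A.2 (Least squares).** Suppose that $f_*$ and each of $F$ features have $L^4$ norm at most $R$. Minimize the empirical square loss over combinations $f$ of the features with coefficient norm at most $R$. With $\mathrm{poly}(F,R,1/\zeta,1/\alpha)$ samples, the minimizer satisfies $\|\hat f-f_*\|\le\min_f\|f-f_*\|+\zeta$ with probability $1-\alpha$.

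Indeed, up to an additive constant, the empirical loss is a quadratic function of the coefficients. Its entries are sample averages with variance $\mathrm{poly}(R)$. Chebyshev's inequality and a union bound make it $\zeta^2/2$-close to its expectation on the whole ball.

**Fact A.3 (Coefficients).** The monomial coefficients of $q\in\mathcal P_\ell$ have norm at most $(d\ell)^{O_*(\ell)}\|q\|$.

Indeed, $\|z\|_2=O_*(\sqrt d)$ with probability at least $1/2$. So some $z_0$ of this norm has $\mathbb E_g\,q(z_0+g)^2\le2\|q\|^2$. This bounds the coefficients of $q$ in the orthonormal Hermite basis centered at $z_0$. Expanding that basis into monomials gives the claim.

**Proof of Theorem 2.** Take $\zeta=c\,k^{-10}$, with $c=\Omega_*(1)$ small. By Lemmas 3 and 4, the first two stages take time $d^{O_*(\ell)}$ and end within $r_0$ of $\theta^*$. By Fact A.1, $\|f(\cdot;\theta)-f_*\|=O_*(\sqrt k)\|\theta-\theta^*\|_2$. Apply Lemma 5 with accuracy a small multiple of $\varepsilon/\sqrt k$, and use $k\le d^s$. The failure probabilities sum to less than $0.1$. ∎

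## B Stage 1: feature refinement

**Proof of Lemma 3.** The initial list $C=0$ is well spread and has error $\sqrt k$. Consider a round that starts with a well spread $C$ of error $e\le2\sqrt k$. Let $\delta\le1$ be chosen below, and take $\ell$ from Lemma 8.

*Fitting.* Round the biases in Lemma 8 to the grid $\mathcal B$. This gives a combination of our features within $\delta e+\zeta$ of $f_*$. Its polynomial part has norm $O_*(k)$. By Fact A.3 and $\ell=O_*(\log d)$, its coefficient norm is at most $R=d^{O_*(\ell)}$. Fact A.2 then gives
$$\|\hat f-f_*\|\le\delta e+2\zeta .$$

*Estimating $M(\hat f)$.* By linearity, it suffices to estimate $T_n$ of each feature. For a monomial, the entries of $T_n$ are multiples of moments of $x$. For a neuron with $\rho=\|c\|_2\in[1/2,1]$,
$$T_n\big(\sigma(c^\top x+b)\big)=\mathbb E\,\varphi_\rho^{(n-2)}(c^\top z+b)\;c^{\otimes n},$$
where $\varphi_\rho$ is the density of $N(0,\rho^2)$. For a bandwidth $h\le1$,
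$$\mathbb E\,\varphi_h^{(n-2)}(c^\top x+b)=\mathbb E\,\varphi_{\sqrt{\rho^2+h^2}}^{(n-2)}(c^\top z+b).$$
The right side is within $O_*(h^2)$ of the coefficient we need. The left side is the mean of an observable variable bounded by $O_*(h^{1-n})$. So $(d^\ell/\zeta)^{O_*(1)}$ samples give $\hat M$ with $\|\hat M-M(\hat f)\|_F\le\zeta$. By Lemma 6,
$$\|\hat M-M(f_*)\|_F\le\sqrt{n_1!}\,(\delta e+2\zeta)+\zeta=:e'.$$

*The subspace.* Since $M(f_*)$ has rank $k$, the optimality of the truncated SVD gives $\|(I-\Pi)\hat M\|_F\le e'$. Hence $\|(I-\Pi)M(f_*)\|_F\le2e'$. By Lemma 10,
$$\|\Pi-\Pi_*\|_F=\sqrt2\,\|(I-\Pi)\Pi_*\|_F=O_*(e').$$

*Contraction.* By Lemmas 11 and 9, the new list is well spread and has error at most $K_1(\delta e+\zeta)$. Here $K_1=O_*(1)$ is at least $1$ and does not depend on $\delta$ or $\ell$. Choose $\delta=1/(2K_1)$. After $t$ rounds, the error is at most $2^{-t}\sqrt k+2K_1\zeta$. A union bound over the rounds finishes the proof. ∎

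## C Stage 2: weights and biases

Fix a multiple $p=O_*(1)$ of $s$ with $10p\,2^{-p/s}\le1/4$, and put $n=p+2$. Assumption 2 gives $\sum_{j\ne i}|w_i^\top w_j|^p\le2^{-p/s}$. So Lemma 7 yields
$$N_n\Big(\sum_ih_i\Big)^2\ge\frac12\sum_iN_n(h_i)^2\tag{4}$$
for the directions $v_i=w_i$. The same holds for the normalized directions $v_i=c_i$, because the row sums change by only $O_*(k\zeta)$.

**Proof of Lemma 4.** Replacing each $w_i$ by $c_i$, and rounding the biases, changes the teacher by $O_*(k\zeta)$ in norm. By Fact A.2, the fit is within $O_*(k\zeta)$ of $f_*$. Put
$$r_i(t)=\sum_b\hat a_{ib}\,\sigma(t+b)-a_i\sigma(t+b_i).$$
Then $\sum_ir_i(c_i^\top x)$ is within $O_*(k\zeta)$ of an affine function. By Lemma 6 and (4), $N_n(r_i(c_i^\top x))=O_*(k\zeta)$ for each $i$.

The square of this seminorm is an average over $t_0=c_i^\top z$, and $|t_0|=O_*(1)$ with probability at least $1/2$. So there are such a $t_0$ and a univariate polynomial $q$ of degree less than $n$ with
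$$\int(r_i-q)^2(t)\,\varphi(t-t_0)\,dt=O_*(k^2\zeta^2).$$

Fix smooth compactly supported functions $\chi_0,\chi_1$ that equal $1$ and $-t$, respectively, on $[-\kappa-1,\kappa+1]$, and that integrate to zero against all polynomials of degree less than $n$. They exist because the moments can be corrected by bumps outside this interval. For either function $\chi$, integration by parts gives
$$\sum_b\hat a_{ib}\,\chi(-b)-a_i\chi(-b_i)=\int(r_i-q)\chi''\,dt .$$
By Cauchy–Schwarz, the right side is $O_*(k\zeta)$ in absolute value.

Thus $|\hat a_i-a_i|$ and $|\hat a_i\hat b_i-a_ib_i|$ are $O_*(k\zeta)$. Since $|a_i|\ge1/\kappa$, the signs are correct and $\|\theta_i-\theta_i^*\|_2=O_*(k\zeta)$. The merged neurons are together within $O_*(k^2\zeta)$ of $f_*-\lambda_*$. By Facts A.1 and A.2, the refit gives $\|\theta_0-\theta_0^*\|_2=O_*(k^2\zeta)$. ∎

## D Stage 3: local convergence

**Proof of Lemma 5.** Let $\Delta=\theta-\theta^*$. The linearization of the student at $\theta^*$ is
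$$J(x)=\Delta_0^\top\tilde x+\sum_{j\geq1}o_jh_j(x),\qquad h_j(x)=\mathbf 1\{w_j^\top x+b_j>0\}\,\Delta_j^\top\tilde x .$$

*The linearization is nondegenerate.* Write $\Delta_j=(\Delta',\Delta'')\in\mathbb R^d\times\mathbb R$. With probability at least $1/2$, we have $|w_j^\top z|=O_*(1)$ and $|\Delta'^\top z|=O_*(\|\Delta'\|_2)$. Fix such a $z$. After a rotation,
$$h_j(z+g)=\mathbf 1\{g_1>\tau\}\,\lambda(g_1,g_2),$$
where $|\tau|=O_*(1)$ and $\lambda$ is affine, with
$$|\lambda|^2=\|\Delta'\|_2^2+(\Delta'^\top z+\Delta'')^2=\Omega_*(\|\Delta_j\|_2^2).$$
A nonzero function of this form is not a polynomial. By compactness in $(\tau,\lambda/|\lambda|)$, its Gaussian $L^2$ distance from $\mathcal P_{n-1}$ is $\Omega_*(|\lambda|)$. Hence $N_n(h_j)=\Omega_*(\|\Delta_j\|_2)$, and (4) gives $\|J\|^2=\Omega_*(\sum_{j\ge1}\|\Delta_j\|_2^2)$.

By Fact A.1, $\|\Delta_0\|_2=O_*(\|J\|+\sum_{j\ge1}\|\Delta_j\|_2)=O_*(\sqrt k\,\|J\|)$. Therefore
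$$\|J\|^2=\Omega_*(1/k)\,\|\Delta\|_2^2 .$$

*The remainders are small.* Write $f(x;\theta)-f_*(x)=J+E_1$ and $\langle\nabla_\theta f(x;\theta),\Delta\rangle=J+E_2$. Both $|E_1|$ and $|E_2|$ are at most
$$\sum_{j\ge1}|\Delta_j^\top\tilde x|\,\mathbf 1\{|\theta_j^{*\top}\tilde x|\le|\Delta_j^\top\tilde x|\}.$$
The variable $\theta_j^{*\top}\tilde x$ has density at most $\kappa$. Let $\|\Delta\|_2\le1$, and split according to whether $|\Delta_j^\top\tilde x|\le\|\Delta_j\|_2^{1/2}$. This shows that the $j$-th event has probability $O_*(\|\Delta_j\|_2^{1/2})$. By Hölder's inequality, $\|E_1\|$ and $\|E_2\|$ are $O_*(\sqrt k\,\|\Delta\|_2^{9/8})$.

Both are at most $\|J\|/4$ when $\|\Delta\|_2\le2r_0$, for a suitable $r_0=\Omega_*(k^{-8})$. In that region the population loss $L$ satisfies
$$\langle\nabla L,\Delta\rangle=2\,\mathbb E(J+E_1)(J+E_2)\ge\tfrac78\|J\|^2\ge\mu\|\Delta\|_2^2,\qquad\mu=\Omega_*(1/k).$$

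*SGD.* The second moment of the stochastic gradient is at most $\Lambda(\|\Delta\|_2^2+\nu^2)$, where $\Lambda=O_*(k^2d^2)$. The projection ball contains $\theta^*$ and lies in the region above. For a step size $\eta\le\mu/\Lambda$,
$$\mathbb E\|\Delta^{(t+1)}\|_2^2\le(1-\eta\mu)\,\mathbb E\|\Delta^{(t)}\|_2^2+\eta^2\Lambda\nu^2 .$$
Take $\eta=(\mu/\Lambda)\min\{1,\varepsilon^2/(100\nu^2)\}$. After $\lceil(\eta\mu)^{-1}\log(100/\varepsilon^2)\rceil$ steps, the expectation is at most $\varepsilon^2/50$. Markov's inequality finishes the proof. ∎

## E Proofs in Section 5

**Proof of Lemma 6.** The first claim follows from (3) and Jensen's inequality. The second holds because $N_n(h)\le\|h\|$, and $N_n$ is unchanged by adding an element of $\mathcal P_{n-1}$.

For the third claim we iterate the Poincaré inequality, as in higher-order concentration (Götze and Sambale, 2019). A polynomial with leading form $\langle Z,x^{\otimes j}\rangle$, $Z$ symmetric, has $T_j=j!\,Z$, and its higher tensors vanish. Working downward in degree, we can therefore subtract from $h$ an element of $\mathcal P_{n-1}$ so that $T_j(h)=0$ for all $j<n$.

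Each entry of $\nabla^jH(z)$ then has mean zero for $j<n$. Applying (P) entry by entry gives $\mathbb E\|\nabla^jH\|_F^2\le\kappa\,\mathbb E\|\nabla^{j+1}H\|_F^2$. Hence $\mathbb E\|\nabla^jH\|_F^2\le\kappa^{n-j}n!\,N_n(h)^2$ for $j<n$. Insert this into (3). ∎

**Proof of Lemma 7.** Let $h(x)=r(v^\top x)\lambda(x)$ and $R=r*\varphi$. Gaussian integration by parts gives
$$H(z)=R(v^\top z)\,\lambda(z)+R'(v^\top z)\,v^\top\nabla\lambda .\tag{5}$$
So $\nabla^jH(z)$ has the form
$$Z=\alpha\,v^{\otimes j}+\frac1{\sqrt j}\sum_{l=1}^jv^{\otimes(l-1)}\otimes\xi\otimes v^{\otimes(j-l)},\qquad \xi\perp v,$$
and $\|Z\|_F^2=\alpha^2+\|\xi\|_2^2$.

Take two such tensors of unit norm, with directions $v,v'$, and let $\rho=|v^\top v'|$. We have $|\xi^\top v'|,|\xi'^\top v|\le\sqrt{1-\rho^2}$. Expanding the inner product gives
$$|\langle Z,Z'\rangle|\le\rho^j+\rho^{j-1}+2\rho^{j-1}\sqrt{j(1-\rho^2)}+j\rho^{j-2}(1-\rho^2).$$
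Write $j=p+2+t$ with $t\ge0$. Since $\rho^t\le e^{-t(1-\rho^2)/2}$, we have $j\rho^t(1-\rho^2)\le p+3$. Thus
$$|\langle Z,Z'\rangle|\le\big(p+5+2\sqrt{p+3}\big)\rho^p\le10p\,\rho^p .$$

Apply this bound to the cross terms of $\|\sum_i\nabla^jH_i(z)\|_F^2$, and use $2ab\le a^2+b^2$. Then divide by $j!$, sum over $j\ge n$, and average over $z$. ∎

**Proof of Lemma 8.** For $i\in I$, let $c_i(t)=(1-t)c_i+tw_i$. Its norm lies in $[1/2,1]$. Up to the affine term $\lambda_*$, the function to be approximated is
$$\sum_{i\notin I}a_i\sigma'(w_i^\top x+b_i)(w_i^\top x+b_i)+\int_0^1\sum_{i\in I}a_i\sigma'(c_i(t)^\top x+b_i)\,(w_i-c_i)^\top x\,dt .$$
The teacher directions are well spread by (2), and so are the $c_i(t)$ by convexity. Hence the first sum and each integrand have the form
$$F(x)=\sum_i\mathbf 1\{v_i^\top x>\tau_i\}\,\lambda_i(x).$$
Here the $v_i$ are unit vectors with $\sum_j(v_i^\top v_j)^{4m}\le3\cdot2^{4m}$, and $|\tau_i|\le2\kappa$. Moreover
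$$S:=\Big(\sum_i|\lambda_i|^2\Big)^{1/2}=O_*(\mathrm{err}(C)).$$
For the first sum, this uses $\|c_i-w_i\|_2>1/2$ for $i\notin I$.

By Minkowski's inequality, it suffices to show $\mathrm{dist}(F,\mathcal P_\ell)=O_*(\delta'S)$ for any given $\delta'\in(0,1)$, with a hidden constant independent of $\delta'$. Put $n=4m+2$. For $h=\sum_ir_i(v_i^\top x)\lambda_i(x)$, Lemma 7 with $p=4m$ and Hölder's inequality give
$$N_n(h)=O_*(S)\,\max_i\|r_i(v_i^\top x)\|_{L^4}.\tag{6}$$

*Case (P).* Polynomials are dense in $L^4(e^{-|t|/K_0}dt)$. Indeed, an element of the dual space that annihilates them defines a measure whose Fourier transform is analytic in a strip and vanishes to all orders at zero.

The functions $\mathbf 1\{t>\tau\}$ with $|\tau|\le2\kappa$ form a compact subset of this space. By Fact A.1, one degree $\ell\ge n$, depending only on $\delta',\kappa,s$, therefore gives polynomials $q_i$ of degree less than $\ell$ such that $r_i=\mathbf 1\{\cdot>\tau_i\}-q_i$ has $\|r_i(v_i^\top x)\|_{L^4}\le\delta'$. Then $F-h\in\mathcal P_\ell$. By Lemma 6 and (6), $\mathrm{dist}(h,\mathcal P_{n-1})=O_*(\delta'S)$.

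*Case (S).* Fix a real Schwartz function whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\chi$ be its primitive with $\chi(-\infty)=0$. Then $|\chi^{(j)}|=O(2^j)$. The function $r(t)=\mathbf 1\{t>0\}-\chi(t)$ is bounded and rapidly decreasing, and its Fourier transform vanishes on $[-1,1]$.

For $B\ge1$, take $r_i(t)=r(B(t-\tau_i))$. By (6) and the density bound, $N_n(h)=O_*(B^{-1/4}S)$. Also, $r_i$ has bounded $L^1(\mathbb R)$ norm and no frequencies in $[-B,B]$. So $r_i*\varphi$ and its first $n$ derivatives are uniformly $O_*(e^{-B^2/4})$. By (5) and the triangle inequality, the terms $j<n$ of (3) sum to $O_*(ke^{-B^2/2}S^2)$. Thus $\|h\|=O_*(\delta'S)$ for
$$B=\delta'^{-4}+2\sqrt{\log(k/\delta')}.$$

It remains to approximate $F-h=\sum_i\chi(B(v_i^\top x-\tau_i))\lambda_i(x)$. Replace each function $\chi(B(t-\tau_i))$ by its Taylor polynomial of degree $\ell-1$ at $t=0$. The remainder is $O((2B|t|)^\ell/\ell!)$. Under (S), its $L^4$ norm at $t=v_i^\top x$ is at most $(O_*(B)/\sqrt\ell)^\ell$. This is below $\delta'/\sqrt k$ for some $\ell=O_*(B^2)$. The triangle inequality finishes the proof. ∎

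**Proof of Lemma 9.** For $\|v\|_2\le1$, let $\Phi_v(C)=(\sum_j(c_j^\top v)^{2m})^{1/(2m)}$. This function is convex and $1$-Lipschitz in the Frobenius norm. By (2), every signed permutation $W$ of the teacher directions has $\Phi_v(W)\le2^{1/(2m)}$.

Put $\eta=3^{1/(2m)}-2^{1/(2m)}$. While some $i$ has $\sum_j(c_j^\top c_i)^{2m}>3$, freeze $v=c_i$, replace $C$ by $C-\eta\nabla\Phi_v(C)$, and project each $c_j$ onto the unit ball. Convexity gives $\langle\nabla\Phi_v(C),C-W\rangle\ge\eta$. So each step lowers $\|C-W\|_F^2$ by at least $\eta^2$. The loop ends within $4k/\eta^2$ steps, and the error never increases.

At the end, the Gram matrix of the $c_j^{\otimes2m}$ has nonnegative entries and row sums at most $3$. Its norm is therefore at most $3$. Testing against $v^{\otimes2m}$ shows that $C$ is well spread. ∎

## F Proofs in Section 6

**Proof of Lemma 10.** We claim that for some $n_1=O_*(1)$,
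$$\sum_{n=3m}^{n_1}\beta_n(w,b)^2\ge1/n_1$$
for every dimension, every admissible $z$, every unit $w$ and every $|b|\le\kappa$.

Suppose not, and choose a counterexample for each $n_1$. By Fact A.1, the laws of $w^\top z+b$ are tight. Along a subsequence they converge to the law of some variable $t$. Each derivative of $\varphi$ is bounded and continuous, so $\mathbb E\,\varphi^{(j)}(t)=0$ for all $j\ge3m-2$. The entire function $\tau\mapsto\mathbb E\,\varphi(t+\tau)$ is then a polynomial. But it is also a probability density on $\mathbb R$, which is a contradiction.

By (1), $M(f_*)=\sum_i(u_i\otimes u_i)\psi_i^\top$, where $\psi_i$ concatenates the vectors $a_i\beta_n(w_i,b_i)\,w_i^{\otimes(n-2m)}$. The claim gives $\|\psi_i\|_2\ge1/(\kappa\sqrt{n_1})$. Since $n-2m\ge m$, we also have $|\psi_i^\top\psi_j|\le\|\psi_i\|_2\|\psi_j\|_2\,|u_i^\top u_j|$.

By (2), the Gram matrices of $\{u_i\otimes u_i\}$ and of $\{\psi_i/\|\psi_i\|_2\}$ both have spectrum in $[1-\gamma,1+\gamma]$. So the $k$-th singular value is at least $(1-\gamma)/(\kappa\sqrt{n_1})$. ∎

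**Proof of Lemma 11.** Put $e=\|\Pi-\Pi_*\|_F$. Identify $\mathbb R^D\otimes\mathbb R^D$ with $D\times D$ matrices, and let $P_{\rm sym}$ project onto the symmetric ones. Let $\mathcal K$ be the convex set of operators $A$ with $0\preceq A\preceq P_{\rm sym}$ and
$$\sum_{l=1}^D\langle v\otimes\xi_l,\,A(v\otimes\xi_l)\rangle\le1+3\gamma\quad\text{for all unit }v .\tag{7}$$
Here $(\xi_l)$ is any orthonormal basis, and the sum does not depend on the choice. Condition (7) is a semidefinite constraint on the partial trace of $A$.

By (2),
$$\Pi_*\preceq\frac1{1-\gamma}\sum_i(u_i\otimes u_i)(u_i\otimes u_i)^\top,\qquad\sum_iu_iu_i^\top\preceq(1+\gamma)I .\tag{8}$$
Hence $\Pi_*\in\mathcal K$. Let $A$ be the Frobenius projection of $\Pi$ onto $\mathcal K$, and let $E=A-\Pi_*$. Then $\|E\|_F\le e$.

Put $\epsilon_i=\|E(u_i\otimes u_i)\|_F$. By (2), $\sum_i\epsilon_i^2\le2e^2$. Call $i$ *good* if $\epsilon_i\le\gamma/100$, and *bad* otherwise. There are $O(e^2)$ bad indices.

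For a unit vector $u$, let $Q(u)=\langle u\otimes u,A(u\otimes u)\rangle$. Call $u$ *high* if $Q(u)\ge1-\gamma$. In particular, $u_i$ is high when $i$ is good. Call a high $u$ a *peak* if
$$|\langle A(u\otimes u),u\otimes v\rangle|\le\zeta'\quad\text{for all unit }v\perp u .$$
Here $\zeta'=\zeta/\sqrt{k+J}$, and $J$ is the number of trials in Step 3.

*Step 1: two high vectors are nearly parallel or nearly orthogonal.* If $u$ is high and $v\perp u$ is a unit vector, (7) gives
$$\|A^{1/2}(u\otimes v)\|_F^2\le4\gamma .\tag{9}$$
For $u'=u\cos\vartheta+v\sin\vartheta$, it follows that
$$\sqrt{Q(u')}\le\sqrt{\cos^4\vartheta+\sin^4\vartheta}+2\sqrt\gamma\le1-\cos^2\vartheta\sin^2\vartheta+2\sqrt\gamma .$$
If $u'$ is also high, then $\cos^2\vartheta\sin^2\vartheta\le3\sqrt\gamma$. For small $\gamma$, this forces $|\sin\vartheta|\le0.01$ or $|\cos\vartheta|\le0.01$.

*Step 2: a peak near $u_i$ is accurate.* Let $u$ be a peak. Write $u_i=u\cos\vartheta+v\sin\vartheta$ with $v\perp u$ a unit vector, and suppose $|\cos\vartheta|\ge1/2$. Since $\Pi_*$ fixes $u_i\otimes u_i$, the number $\langle A(u_i\otimes u_i),u\otimes v\rangle$ is within $\epsilon_i$ of $\cos\vartheta\sin\vartheta$. Expanding $u_i\otimes u_i$ in terms of $u,v$ and using (9), we obtain
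$$|\cos\vartheta\sin\vartheta|\le\epsilon_i+\zeta'+8\gamma|\cos\vartheta\sin\vartheta|+2\sqrt\gamma\sin^2\vartheta .$$
Hence $|\sin\vartheta|\le3(\epsilon_i+\zeta')$.

*Step 3: finding peaks.* A trial draws a standard Gaussian matrix $G$ and takes the top eigenvector of the symmetric matrix $X=A(G)$. If this vector is high, the trial runs gradient ascent for $Q$ on the sphere until it reaches a peak. Along great circles, $|Q'|\le4$ and $|Q''|\le16$. So with step size $1/100$, the value of $Q$ increases, each step has length at most $0.04$, and $O(\zeta'^{-2})$ steps suffice.

Fix a good $i$. By (7) and $A^2\preceq A$, we have $\mathbb EX^2\preceq2I$. A symmetric Gaussian matrix series satisfies
$$\mathbb E\|X\|_{op}\le\big(2\|\mathbb EX^2\|_{op}\log2D\big)^{1/2}$$
(Tropp, 2015, Theorem 4.1.1). Hence $\mathbb E\|X\|_{op}\le2\sqrt{\log2D}$.

Write $G=t\,u_i\otimes u_i+G'$, where $t\sim N(0,1)$ is independent of $G'$. By Jensen's inequality, the same bound holds for $\mathbb E\|A(G')\|_{op}$. So with probability $D^{-O(1)}$, both
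$$\|A(G')\|_{op}\le4\sqrt{\log2D}\qquad\text{and}\qquad t\ge400\sqrt{\log2D}/\gamma .$$
On this event, $\|X/t-u_iu_i^\top\|_{op}\le\gamma/50$. The top eigenvector then makes an angle with $u_i$ whose sine is at most $\gamma/25$, and so it is high. All later iterates are high too. By Step 1 and the bound on the step length, they remain nearly parallel to $u_i$.

Thus $J=D^{O(1)}\log(2k/\alpha)$ trials find a peak nearly parallel to $u_i$ for every good $i$, with probability $1-\alpha$.

*Step 4: selecting peaks.* From the peaks found, keep a maximal family $(\hat u_j)$ whose pairwise inner products are at most $0.01$ in absolute value. By Step 1, each good $u_i$ is nearly parallel to exactly one member and nearly orthogonal to the others. Call that member *matched*. Distinct good indices have distinct matches.

We claim that $B:=\|\sum_j\hat u_j\hat u_j^\top\|_{op}\le9$. For a unit vector $v$, let $Z_v=\sum_lA(v\otimes\xi_l)\otimes\xi_l$. By (7), $\|Z_v\|_F^2\le2$. The peak condition gives
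$$\big|Q(\hat u_j)\,\hat u_j^\top v-\langle Z_v,\hat u_j^{\otimes3}\rangle\big|\le\zeta' .$$
The Gram matrix of the $\hat u_j^{\otimes3}$ has absolute row sums at most $1+0.01B$. Take the Euclidean norm over $j$ and maximize over $v$. This gives
$$(1-\gamma)\sqrt B\le\sqrt{2+0.02B}+1,$$
which implies the claim.

The Gram matrix of the $\hat u_j\otimes\hat u_j$ therefore has row sums at most $9$, and
$$\sum_j\|E(\hat u_j\otimes\hat u_j)\|_F^2\le9e^2 .\tag{10}$$

*Step 5: few peaks are unmatched.* Since $B\le9$, each bad $i$ has at most $36$ members with $|\hat u_j^\top u_i|\ge1/2$. Every other unmatched member has $|\hat u_j^\top u_i|<1/2$ for all $i$. For such a member, (8) gives $\langle\hat u_j\otimes\hat u_j,\Pi_*(\hat u_j\otimes\hat u_j)\rangle\le1/3$. Since it is high, $\|E(\hat u_j\otimes\hat u_j)\|_F\ge1/2$. By (10), there are at most $36e^2$ such members. In total, $O(e^2)$ members are unmatched.

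*Step 6: the output.* Discard arbitrary members, or add arbitrary unit vectors, until exactly $k$ remain. At most $O(e^2)$ are discarded. So all but $O(e^2)$ indices $i$ keep their match. Pair the remaining indices arbitrarily, at a squared cost of at most $4$ each. By Step 2, after relabeling,
$$\sum_i\|\hat u_i\mp u_i\|_2^2=O\Big(e^2+\sum_i(\epsilon_i+\zeta')^2\Big)=O(e^2+\zeta^2).$$

Finally, reshape $\hat u_i$ as a $d\times d^{m-1}$ matrix, and let $c_i$ be its top left singular vector. The matrix for $u_i$ has rank one and left singular vector $w_i$. As in the subspace step of Appendix B,
$$\|(I-c_ic_i^\top)w_i\|_2\le2\|\hat u_i\mp u_i\|_2 .$$
Hence $\mathrm{err}(C)=O(e+\zeta)$. ∎
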